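# When Better Reconstruction Hurts: How Accurate Can a Parallel Action-Token Policy Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokenizer that reconstructs actions more accurately does not always give a better robot policy. We prove that for policies that sample all tokens in one pass, this conflict is unavoidable, even with unlimited data and model capacity. Let demonstrations vary around the mean action by Gaussian noise of scale $\sigma$, and fix the bitrate and vocabulary. For every action distribution that is smooth at the quantization scale, and for every tokenizer and decoder, the policy's error exceeds Shannon's limit by $\Omega(\sigma^{2/3})$. If reconstruction is within a factor $1+\delta$ of its own limit, the excess is also $\Omega(\min\{1,\sigma/\sqrt\delta\})$, a bound that *grows as reconstruction improves*. For Gaussian actions, we attain this whole curve up to logarithms. We then introduce **margin headers**, which let a two-pass policy escape it. With a logarithmic-size vocabulary, they give excess $\tilde O(\sigma^2)$ on Gaussian actions, matching full autoregression. They also adapt any near-optimal bounded codebook, for any action distribution, at cost $\tilde O(\sigma)$.

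## 1 Introduction

Action tokenizers are usually trained to reconstruct demonstrations, but they are judged by the policies built on them. Chen et al. (2026) show that the two criteria can disagree: among their residual tokenizers, lower reconstruction error goes with lower rollout success. They point to two causes. Token targets can be hard to predict, and policies compose sequences on which the decoder was never trained. Their remedies are designed to enlarge token margins and to make the decoder robust, and both cost some reconstruction accuracy.

Their theory treats margins mainly for a linear encoder, and it shows that the usual losses leave unseen sequences unconstrained. It does not say whether a better encoder and decoder could remove the conflict. The issue is sharpest in parallel decoding, where tokens are drawn without seeing one another. We therefore ask: **over all tokenizers and decoders, how accurate can the policy be, and how much reconstruction must be given up to get there?**

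For Gaussian actions, the following table gives the policy's excess error over Shannon's limit, up to logarithms.

| Policy | Tokenizer | Excess error |
|---|---|---|
| One pass | any near-optimal reconstructor ($\delta\le\sigma^2$) | at least a constant |
| One pass | best for the policy | $\sigma^{2/3}$ |
| Two passes | margin headers | at most $\sigma^2$ |
| Autoregressive | best for the policy | $\sigma^2$ |

We make three contributions:

- We prove a lower bound on one-pass policy error that covers all tokenizers and decoders, and allows correlated, multimodal actions. It shows that near-optimal reconstruction forces a worse policy.
- We match the bound for Gaussian actions. We also show that at low bitrate the best reconstructors lose to sign binning by an unbounded factor in explained variance.
- We show that one extra pass recovers autoregressive accuracy on Gaussian actions, and we give a two-pass construction for arbitrary distributions.

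## 2 Related Work

**Action Tokenization.** Our noise model and the idea of token margins come from Chen et al. (2026). Dong et al. (2026) report that residual quantization improves fidelity while reducing token overlap between adjacent chunks. Yang et al. (2026) find a non-monotone relation between reconstruction and control, and Ramanujan et al. (2024) observe a similar trade-off for images. This evidence concerns particular architectures. Our lower bound applies to all of them.

**Parallel Generation.** Robot policies use parallel and blockwise decoding to reduce latency (Kim et al., 2025; Liu et al., 2025). Gu et al. (2018) explain how independent sampling mixes incompatible outputs, and they address it with a preliminary latent pass. Huang et al. (2022) identify the extra log-loss as a conditional total correlation, and arXiv:2612.33198 studies its dependence on a lossless text tokenizer. We instead optimize *decoded error* over lossy tokenizers. To our knowledge, neither the exponent $2/3$ nor the trade-off curve was known.

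**Source Coding and Stable Rounding.** Mazumdar et al. (2014) ask how stable a near-optimal lossy code can be, and they use short blocks as an upper bound. Lemma A.2, our main tool, is a sensitivity estimate in this spirit. It combines two reconstructions as in multiple-description coding (Ozarow, 1980). Its Hamiltonian flow generalizes the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

Our constructions use Poisson races (Li and El Gamal, 2018; Angel and Spinka, 2019) to obtain partitions with little boundary, as correlated sampling does in Kindler et al. (2008). Headers are related to helper data in biometric key extraction (Linnartz and Tuyls, 2003).

## 3 Preliminaries

An observation $O$ determines a mean action chunk $G=g(O)\in\mathbb R^d$ with finite second moment. A demonstration is
$$A=G+\sigma\xi,\qquad \xi\sim\mathcal N(0,I_d)\text{ independent of }O .$$
A tokenizer maps $A$, possibly at random, to $C=(c_1,\dots,c_L)\in[K]^L$. Its budget is $L\log K\le Rd$, where $R>0$ and logarithms are natural. A decoder is any map $y:[K]^L\to\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|X\|^2=\mathbb E|X|^2$, and $\mathbb H$ for entropy.

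Shannon's distortion–rate function is
$$D_X(r)=\inf\{\|X-Y\|^2/d:\ I(X;Y)\le rd\}.$$
Put $D=D_G(R)$ and $D_A=D_A(R)$. The **reconstruction gap** of a tokenizer, and the **excess error** of a policy that outputs $\widehat C$, are
$$\delta=\frac{\|A-y(C)\|^2}{dD_A}-1,\qquad \varepsilon=\frac{\|G-y(\widehat C)\|^2}{dD}-1 .$$
Both are nonnegative. "Gaussian actions" means $G\sim\mathcal N(0,I_d)$, for which $D=e^{-2R}$ and $D_A=(1+\sigma^2)D$.

We compare three policies, each minimizing log-loss exactly within its class.

- The **one-pass** policy samples each token independently from $P(c_i\mid O)$. Its excess is $\varepsilon_1$.
- The **two-pass** policy samples a set of header tokens in this way, and then samples the remaining payload tokens independently from $P(c_i\mid O,\text{header})$. Its excess is $\varepsilon_2$. We require the tokenizer's header tokens to be independent given $O$, so the second pass sees the same prefix distribution in training and in rollout.
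- The **autoregressive** policy samples from $P(C\mid O)$. Its excess is $\varepsilon_{\rm AR}$.

For Gaussian actions, $G$ is $A/(1+\sigma^2)$ plus independent noise. Hence every tokenizer has
$$\varepsilon_{\rm AR}\ge\frac{(1-D)\sigma^2}{D(1+\sigma^2)},$$
and this value is approached as $d\to\infty$ (Wolf and Ziv, 1970).

## 4 What Limits a One-Pass Policy?

### 4.1 No Tokenizer Escapes the Error Floor

> **Result 1 (informal; Theorem A.1).** For a smooth action distribution, every tokenizer and decoder satisfy $\varepsilon_1=\Omega(\sigma^{2/3})$.

The proof follows the irreducible one-pass loss $\Lambda=\sum_i\mathbb H(c_i\mid O)$. A one-pass sample spends $\Lambda$ nats of its budget on randomness, which gives $\varepsilon_1\ge2\Lambda/d$.

The same quantity limits how quickly the policy can respond to $G$. Demonstration noise smooths the token probabilities, so their gradients have total size at most $4\Lambda/\sigma$ on average. Yet a policy with excess $\varepsilon_1$ must change $\Omega(d)$ tokens when $G$ moves by about $\sqrt{\varepsilon_1}$ per coordinate. These two constraints give $\varepsilon_1^{3/2}=\Omega(\sigma)$.

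The decoder may be chosen optimally on every sequence, including those absent from the demonstrations. No amount of robustness training can therefore remove the floor.

### 4.2 The Best Reconstructors Give Worse Policies

> **Result 2 (informal; Theorem A.1 and Proposition B.1).** A reconstruction gap $\delta$ forces $\varepsilon_1=\Omega(\min\{1,\sigma/\sqrt\delta\})$. For Gaussian actions, binary tokens and small $R$, the one-pass policy of a near-optimal reconstructor explains only $O(R^{3/2})$ of the action variance. Sign binning explains $\Theta(R)$.

When $\delta\le\sigma^2$, the loss does not vanish as demonstrations become cleaner. The same tokenizers have $\varepsilon_{\rm AR}=O(\sigma^2)$, so the value of better reconstruction depends on how the policy generates its tokens.

## 5 Designing Tokenizers for One and Two Passes

### 5.1 Short Blocks

> **Result 3 (informal; Theorems A.1 and C.5).** For Gaussian actions in high dimension, the least one-pass excess among tokenizers with gap at most $\delta$ is, up to logarithms,
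> $$\max\big\{\sigma^{2/3},\ \min\{1,\sigma/\sqrt\delta\}\big\}.$$

We quantize blocks of $m$ coordinates separately, which costs about $1/m$ in reconstruction. A block lies near a token boundary with probability about $\sigma\sqrt m$, and there the policy may mix two labels. The costs balance at $m\approx\sigma^{-2/3}$. By Result 2, every tokenizer that is optimal for the policy must accept a gap of at least about $\sigma^{2/3}$.

### 5.2 Margin Headers

A single partition cannot keep all actions away from its boundaries. We therefore give each block several partitions. One header token names a partition in which the action has a safe margin, and the payload names its cell.

Headers of different blocks depend on different noise coordinates, so one pass samples them exactly. Given the observation and headers, the payload is nearly deterministic, so one more pass suffices.

> **Result 4 (informal; Theorems C.6 and C.7).** With a logarithmic-size vocabulary, margin headers give $\varepsilon_2=\tilde O(\sigma^2)$ for Gaussian actions. For any action distribution, they turn a bounded codebook with excess $\gamma$ into a two-pass policy with excess $2\gamma+O(\sigma)$, using $1+\tilde O(\sigma d)$ extra tokens.

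## 6 Conclusions

For one-pass sampling, reconstruction and policy accuracy conflict for every tokenizer, and we determined the Gaussian trade-off up to logarithms. A second pass devoted to choosing margins recovers nearly all of the lost accuracy.

Our results concern one-step squared error and sampled tokens. They do not cover greedy decoding or closed-loop success. Since exact autoregression has no such conflict in this model, they do not by themselves explain the autoregressive experiments of Chen et al. The constructions are existence results for long chunks, with no claim of efficient encoding or learning. The logarithmic factors and the best two-pass exponent for general distributions remain open.

# Appendices

## A The One-Pass Lower Bound

We use two standard facts throughout.

**Tangent bound.** If $D=D_X(R)>0$, there is $s\ge D$ such that every $Y$ satisfies
$$\|X-Y\|^2\ge Dd+2s\big(Rd-I(X;Y)\big).\tag{1}$$
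Take $-2s$ to be a subgradient of the convex function $D_X$ at $R$. Describing the residual through a Gaussian channel gives $D_X(R+x)\le e^{-2x}D$ for $x\ge0$, so $s\ge D$.

**Gaussian mean on an event.** If $\zeta$ is standard Gaussian and $B$ is an event of positive probability, then
$$|\mathbb E[\zeta\mid B]|^2\le2\log(1/\Pr B).\tag{2}$$
Indeed, with $u=\mathbb E[\zeta\mid B]$, Jensen's inequality gives $e^{|u|^2}\le\mathbb E[e^{\langle u,\zeta\rangle}\mid B]\le e^{|u|^2/2}/\Pr B$.

**Assumption (S).** $G$ has a bounded, positive, $C^2$ density $p$. Its Fisher information $J=\|\nabla\log p(G)\|^2$ satisfies $JD\le(1-\kappa)d$ for some $\kappa>0$.

A bounded density has $D>0$. Gaussian actions satisfy (S) at every $R>0$. So does any mixture of Gaussians with common covariance $vI_d$ whenever $D\le(1-\kappa)v$, because then $J\le d/v$.

Put $\rho=\sigma/\sqrt D$ and $\varepsilon_0=\kappa^2/2304$.

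**Theorem A.1 (Error floor and reconstruction trade-off).** *Assume (S) and $\rho\le1$. There is $c=c(\kappa,R)>0$ such that every tokenizer with reconstruction gap $\delta$ satisfies*
$$\varepsilon_1\ge\frac{c}{\log K}\max\Big\{\rho^{2/3},\ \min\{1,\rho/\sqrt\delta\}\Big\}.$$
*The policy may use any decoder. In contrast, with the reconstruction decoder, $\varepsilon_{\rm AR}\le\delta+5\rho^2$ whenever $\delta+5\rho^2\le\varepsilon_0$.*

Let $\pi_i(g)$ be the law of $c_i$ given $G=g$, so that $\Lambda=\sum_i\mathbb E\,\mathbb H(\pi_i(G))$. The one-pass and autoregressive policies share these marginals. The next lemma applies to both.

**Lemma A.2 (Accuracy forces marginal entropy).** *Assume (S). Let $Q(\cdot\mid g)$ be a kernel on $[K]^L$ with marginals $\pi_i(g)$. Suppose that, with some decoder, its excess error is at most $\varepsilon\in(0,\varepsilon_0]$. Then, for some $c_1=c_1(\kappa,R)>0$,*
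$$\Lambda\ge\frac{c_1d}{(1+8\sqrt\varepsilon/\rho)\log K}.$$

*Proof.* **Step 1: Move the action without changing its law.** Consider the flow
$$\dot x_t=v_t,\qquad\dot v_t=\nabla\log p(x_t).$$
It conserves $|v|^2/2-\log p(x)$. Since $p$ is bounded, each trajectory has bounded speed and exists for all time. By Liouville's theorem, the flow preserves $p\otimes\mathcal N(0,I_d)$.

Start from this law and set $\tau=\sqrt{\varepsilon D}$, $X=x_0$ and $G=x_\tau$. Stationarity and Minkowski's inequality give
$$\|G-X\|\le\tau\sqrt d,\qquad\|v_\tau-v_0\|\le\tau\sqrt J,\qquad\|G-X-\tau v_t\|\le\tfrac12\tau^2\sqrt J\quad(t\in\{0,\tau\}).$$

Within this proof, draw $C\sim Q(\cdot\mid G)$, and put $Y=y(C)$ and $Z=G-Y$. The velocity $v_\tau$ is centered and independent of $Z$. Moreover,
$$\sqrt J\,\|Z\|\le d\sqrt{(1-\kappa)(1+\varepsilon)}\le(1-\kappa/4)d .$$
Repeat the construction from the same $X$ with fresh velocity and randomness to obtain $G',C',Y'$.

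**Step 2: The sequence has little entropy given $X$.** We have
$$\|X-Y\|^2=\|Z\|^2+\|G-X\|^2-2\mathbb E\langle G-X-\tau v_\tau,Z\rangle\le\|Z\|^2+2\tau^2d\le(D+3\tau^2)d .$$
Let $h=\mathbb H(C\mid X)$. Since $I(X;Y)\le Rd-h$, inequality (1) gives $h\le3\tau^2d/(2s)$.

**Step 3: The decoded action still has large variance.** Using $\tau\sqrt{J/d}\le\sqrt\varepsilon\le\kappa/4$,
$$\mathbb E\langle v_0,Y\rangle=\mathbb E\langle v_0,G-X\rangle-\mathbb E\langle v_0-v_\tau,Z\rangle\ge\tau d\Big(1-\frac{\sqrt\varepsilon}2\Big)-\tau d\Big(1-\frac\kappa4\Big)\ge\frac{\kappa\tau d}8 .$$
Let $V=\|Y-\mathbb E[Y\mid X]\|^2$. Applying (2) conditionally on $X$ gives $\|\mathbb E[v_0\mid X,C]\|^2\le2h$. Hence
$$\mathbb E\langle v_0,Y\rangle=\mathbb E\big\langle\mathbb E[v_0\mid X,C],\,Y-\mathbb E[Y\mid X]\big\rangle\le\sqrt{2hV}.\tag{3}$$
With Step 2, this yields $V\ge\kappa^2sd/192$.

**Step 4: The two sequences differ in many tokens.** Given $X$, the vectors $Y,Y'$ are independent and identically distributed. Therefore
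$$\|X-(Y+Y')/2\|^2=\|X-Y\|^2-V/2\le(D+3\tau^2)d-V/2 .$$
Apply (1) to this average and use $s\ge D$:
$$\mathbb H(C'\mid C)\ge\mathbb H(C,C')-Rd\ge\frac V{4s}-\frac{3\varepsilon d}2\ge\frac{\kappa^2d}{1536}.$$
Let $N=\sum_i\Pr[c_i\ne c_i']$. Fano's inequality and concavity give $\mathbb H(C'\mid C)\le N\log(eKL/N)$. Since $L\le2Rd$, the number $n=N/d$ satisfies
$$n\log K+n\log(2eR/n)\ge\kappa^2/1536 .$$
One term on the left is at least half of the right side, and the second term tends to zero with $n$. Thus $N\ge c_1d/\log K$.

**Step 5: Marginal entropy limits token changes.** Differentiating the Gaussian density gives
$$\nabla\pi_{i,k}(g)=\sigma^{-1}\pi_{i,k}(g)\,\mathbb E[\xi\mid c_i=k,\,G=g].$$
If $\pi_{i,k}\le1/2$, then (2) bounds its norm by $2\sigma^{-1}\pi_{i,k}\log(1/\pi_{i,k})$. At most one symbol has probability above $1/2$, and its gradient is minus the sum of the others. Consequently,
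$$\sum_k|\nabla\pi_{i,k}(g)|\le4\,\mathbb H(\pi_i(g))/\sigma .$$
Along the flow, $x_t\sim p$ and $v_t$ is an independent standard Gaussian. Integrating over $t\in[0,\tau]$ gives
$$\sum_i\mathbb E|\pi_i(G)-\pi_i(X)|_1\le4\tau\Lambda/\sigma,$$
and the same holds for $G'$. Since $1-|\pi|^2\le\mathbb H(\pi)$ for any probability vector,
$$\Pr[c_i\ne c_i'\mid G,G']=1-\langle\pi_i(G),\pi_i(G')\rangle\le\mathbb H(\pi_i(G))+|\pi_i(G)-\pi_i(G')|_1 .$$
Hence $N\le(1+8\tau/\sigma)\Lambda$. Combine this with Step 4 and $\tau/\sigma=\sqrt\varepsilon/\rho$. ∎

*Proof of Theorem A.1.* Below, $c>0$ depends only on $\kappa,R$ and may change between uses. The one-pass sample has $I(G;\widehat C)\le Rd-\Lambda$, so (1) gives
$$\varepsilon_1\ge2\Lambda/d.\tag{4}$$

**The floor.** If $\varepsilon_1>\varepsilon_0\rho^{2/3}$, the first bound holds. Otherwise apply Lemma A.2 to the one-pass policy with $\varepsilon=\varepsilon_0\rho^{2/3}$. This gives $\Lambda/d\ge c\rho^{2/3}/\log K$, and (4) proves the first bound.

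**The trade-off.** Both $-\mathbb E[\xi\mid A]/\sigma$ and $\mathbb E[\nabla\log p(G)\mid A]$ equal the score of $A$. Hence $\|\mathbb E[\xi\mid A]\|\le\sigma\sqrt J$. For the reconstruction $\widehat A=y(C)$, expanding $G=A-\sigma\xi$ gives
$$\|G-\widehat A\|^2\le\|A-\widehat A\|^2+\sigma^2d+2\sigma^2\sqrt J\,\|A-\widehat A\|.\tag{5}$$
Any description of $G$ also describes $A$, so $D_A\le D+\sigma^2$.

Suppose $\delta+5\rho^2\le\varepsilon_0$. Then $\|A-\widehat A\|^2\le(1+\delta+2\rho^2)Dd$ and $\sqrt J\|A-\widehat A\|\le d$. Thus (5) gives $\varepsilon_{\rm AR}\le\delta+5\rho^2$. Apply Lemma A.2 to the autoregressive policy with this value of $\varepsilon$. It gives $\Lambda/d\ge c\min\{1,\rho/\sqrt\delta\}/\log K$, and (4) proves the second bound.

If instead $\delta+5\rho^2>\varepsilon_0$, then $\delta>\varepsilon_0/2$ or $\rho^2>\varepsilon_0/10$. In either case $\min\{1,\rho/\sqrt\delta\}=O_\kappa(\rho^{2/3})$, so the second bound follows from the first. ∎

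## B Collapse at Low Bitrate

**Proposition B.1.** *Let $G\sim\mathcal N(0,I_d)$, $K=2$ and $\delta\le\sigma^3$. For every decoder, the one-pass policy satisfies*
$$1-\|G-y(\widehat C)\|^2/d\le4R^{3/2}+o(1),$$
*where $o(1)\to0$ as $\sigma\to0$ with $R$ fixed, uniformly in $d$ and the tokenizer.*

For comparison, record the signs of $L\le d$ coordinates. One-pass sampling is then exact, and it explains a fraction $2L/(\pi d(1+\sigma^2))$ of the variance. At full budget with $R\le\log2$, this tends to $2R/(\pi\log2)$ as $d\to\infty$ and $\sigma\to0$.

*Proof.* We use the Gaussian rate–distortion bound: an estimate of $G$ with error $a$ per coordinate needs $(d/2)\log(1/a)$ nats.

Write $\bar A=A/\sqrt{1+\sigma^2}=G\cos\theta+\xi\sin\theta$, and let $Y=\mathbb E[\bar A\mid C]$. Its error $\mathcal E=\|\bar A-Y\|^2/d$ lies in $[D,(1+\delta)D]$. Also,
$$\|Y\|^2=(1-\mathcal E)d,\qquad\mathbb E[G\mid C]=Y\cos\theta,\qquad\mathbb E\langle\xi,Y\rangle=(1-\mathcal E)d\sin\theta .$$
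The estimate $Y\cos\theta$ of $G$ has error $\mathcal E+(1-\mathcal E)\sin^2\theta$. Therefore
$$\mathbb H(C\mid G)\le Rd-I(G;C)\le\frac d2\Big(\delta+\frac{(1-\mathcal E)\sin^2\theta}D\Big).$$
Inequality (3), with $(G,\xi)$ in place of $(X,v_0)$, now gives
$$\|Y-\mathbb E[Y\mid G]\|^2\ge\big(D(1-D)-o(1)\big)d .$$

Let $C',Y'$ come from a second demonstration with the same $G$, and put $\bar Y=(Y+Y')/2$. Then
$$\|\bar Y\|^2\le\big((1-D)(1-D/2)+o(1)\big)d,\qquad\mathbb E\langle G,\bar Y\rangle=(1-D+o(1))d .$$
The best scalar multiple of $\bar Y$ estimates $G$ with error at most $D/(2-D)+o(1)$. Hence
$$2L\log2-\mathbb H(C,C')\le-\tfrac d2\log\big(D(2-D)\big)+o(d)\le(2R^2+o(1))d .$$
For the last step, $-\frac12\log(D(2-D))$ vanishes at $R=0$ and has derivative $2(1-D)/(2-D)\le4R$.

Let $a_i=\mathbb E(2\pi_{i,1}(G)-1)^2=2\Pr[c_i=c_i']-1$. Pinsker's inequality gives $2\log2-\mathbb H(c_i,c_i')\ge a_i^2/2$. By subadditivity of entropy, $\sum_ia_i^2\le(4R^2+o(1))d$.

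A Bernoulli$(u)$ variable has entropy at least $4u(1-u)\log2$. With Cauchy–Schwarz, this gives
$$I(G;\widehat C)\le L\log2-\Lambda\le(\log2)\sum_ia_i\le(2R^{3/2}+o(1))d .$$
The policy's error per coordinate is at least $e^{-2I(G;\widehat C)/d}\ge1-2I(G;\widehat C)/d$. ∎

## C Constructions

Here $\lesssim$ hides constants depending only on $R$. We draw partitions at random and then fix one realization, so the final tokenizers are deterministic.

### C.1 Races, Margins and Headers

Fix $\beta>0$. Let $\nu$ be either Lebesgue measure on $\mathbb R^m$ or counting measure on a finite codebook. Define
$$P_a(dy)=f_a(y)\,\nu(dy)\propto e^{-|a-y|^2/\beta}\nu(dy).$$
A **race** is a Poisson process of points $(y,t)$ with intensity $\nu(dy)\,dt$, $t>0$. Its winner $Y(a)$ minimizes $|a-y|^2/\beta+\log t$, with ties broken by a fixed order. Each comparison is affine in $a$, so the cells of $Y$ are convex.

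The Poisson void-probability formula gives $Y(a)\sim P_a$. It also shows that the same point wins at $a$ and $a'$ with probability
$$\int\frac{\nu(dy)}{\int\max\{f_a(z)/f_a(y),\,f_{a'}(z)/f_{a'}(y)\}\,\nu(dz)}\ \ge\ \frac{\int\min(f_a,f_{a'})\,d\nu}{\int\max(f_a,f_{a'})\,d\nu}.$$
Hence $\Pr[Y(a)\ne Y(a')]\le2\,\mathrm{TV}(P_a,P_{a'})$.

Fix $\tau\ge\sigma$ and put $\eta=e^{-\tau^2/(8\sigma^2)}$. With $\zeta$ standard Gaussian, the **core** of a cell $B$ is $\{a:\Pr[a+\tau\zeta\in B]\ge3/4\}$.

**Lemma C.1 (Margins).**

1. *If $g$ is in the core of $B$, then $g\in B$ and $\Pr[g+\sigma\xi\notin B]\le\eta$.*
2. *For every $g$, all cores except the heaviest have total $\mathcal N(g,\sigma^2I)$-mass at most $\eta$.*
3. *A fixed point lies in no core with probability at most $8\tau r/\beta$ for a codebook in the ball of radius $r$. For Lebesgue measure with $\beta=2w^2$, this probability is at most $4\tau\sqrt m/w$.*

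*Proof.* Gaussian isoperimetry (Borell, 1975) says that the $t$-neighborhood of a set of standard Gaussian measure $\Phi(z)$ has measure at least $\Phi(z+t)$.

(1) The convex set $B'=(B-g)/\tau$ has measure at least $3/4$. By separation, it contains the open ball of radius $z=\Phi^{-1}(3/4)>1/2$ about zero. For $t=\tau/\sigma$, the set $tB'=B'+(t-1)B'$ therefore has measure at least $\Phi(tz)\ge1-\eta$.

(2) If $a,a'$ are in different cores, then
$$\tfrac12\le\mathrm{TV}\big(\mathcal N(a,\tau^2I),\mathcal N(a',\tau^2I)\big)\le|a-a'|/(2\tau).$$
So distinct cores are at least $\tau$ apart. Order the cores by decreasing mass, and form the unions of those with odd and with even ranks. The even union is the lighter one, and isoperimetry bounds its mass by $\Phi(-\tau/(2\sigma))\le\eta/2$. All cores after the first have at most twice that mass.

(3) By Markov's inequality, the probability is at most
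$$4\Pr[Y(a+\tau\zeta)\ne Y(a)]\le8\,\mathbb E\,\mathrm{TV}(P_a,P_{a+\tau\zeta}).$$
For a codebook, Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(P_a\|P_{a+\tau\zeta})=\mathbb E\log\int e^{2\tau\langle\zeta,y\rangle/\beta}P_a(dy)\le2\tau^2r^2/\beta^2 .$$
For Lebesgue measure, this expected divergence is $\tau^2m/(2w^2)$. Apply Pinsker's inequality in each case. ∎

To build a **margin header** for a block $A_b=G_b+\sigma\xi_b$, take $k\le K$ independent races. The header $T_b$ is the index of the first race in which $A_b$ lies in a core, or $k$ if there is none. Let $Z_b$ be the winner of that race at $A_b$.

**Lemma C.2 (Headers).** *Suppose the probability in Lemma C.1(3) is at most $1/2$. Averaging over the races:*

1. *The law of $Z_b$ given $A_b=a$ is at most $2P_a$.*
2. *For some function $F$ depending on the races, $\Pr[Z_b\ne F(G_b,T_b)\mid G]\le k\eta+2^{-k}$.*

*Proof.* Given $A_b$, the event $T_b\ge j$ has probability at most $2^{1-j}$ and is independent of race $j$. Summing over $j$ proves (1).

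For (2), let $F(g,j)$ be the winner on the heaviest core of race $j$ under $\mathcal N(g,\sigma^2I)$, with an arbitrary value if there is no core. An error requires that $A_b$ lie in no core of any race, or in a lighter core of some race. Apply Lemma C.1(2). ∎

For fixed races, headers of disjoint blocks are independent given $O$. We may therefore couple a two-pass policy and a demonstration to have identical headers. Each sampled payload token then has the same joint law with $(O,\text{header})$ as its demonstrated counterpart.

Suppose a group of $\ell$ demonstrated payload tokens equals a function of $(G,\text{header})$ except with probability $q$. A union bound gives
$$\Pr[\text{policy and demonstration differ on this group}]\le(\ell+1)q.\tag{6}$$
The same argument applies conditionally on $G$.

### C.2 Races Preserve Near-Optimal Accuracy

**Lemma C.3.** *Let $X\in\mathbb R^m$ have $D_*=D_X(R)>0$. Suppose a codebook has at most $e^{Rm}$ points, lies in the ball of radius $r$, and satisfies $\mathbb E\min_y|X-y|^2\le(1+\gamma)D_*m$. Let $W$ be independent of $X$, with $\mathbb Ee^{\langle u,W\rangle}\le e^{v|u|^2/2}$ for all $u$. If $\beta=D_*$ and $Y\sim P_{X+W}$, then*
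$$\|X-Y\|^2\le(1+2\gamma)D_*m+16vr^2/D_* .$$

*Proof.* Put $x=\|X-Y\|^2-D_*m$ and $h=\mathbb E\,\mathbb H(P_{X+W})$. Since $h\le\mathbb H(Y\mid X)$, inequality (1) gives $D_*h\le x/2$.

Any distribution $Q$ on the codebook satisfies
$$\mathbb E_Q|a-y|^2-\beta\,\mathbb H(Q)=-\beta\log\sum_ye^{-|a-y|^2/\beta}+\beta\,\mathrm{KL}(Q\|P_a).$$
The first term on the right is at most $\min_y|a-y|^2$. Taking $a=X$ and $Q=P_{X+W}$ gives
$$x\le\gamma D_*m+x/2+D_*\,\mathbb E\,\mathrm{KL}(P_{X+W}\|P_X).$$
Let $\psi(t)=\log\int e^{2t\langle W,y\rangle/\beta}P_X(dy)$. The divergence equals $\psi'(1)-\psi(1)$, which is at most $\psi(2)-2\psi(1)$ by convexity. As $W$ is centered, Jensen's inequality gives $\mathbb E\psi(1)\ge0$ and $\mathbb E\psi(2)\le8vr^2/\beta^2$. Rearrange to finish. ∎

The next estimate is classical (see Wyner, 1968). We prove the form we need.

**Lemma C.4.** *Let $X\sim\mathcal N(0,I_m)$, $m\ge3$, $D=e^{-2R}$, and $Rm-b\le\log M\le Rm$. Some codebook of $M$ points in the ball of radius $\sqrt m$ satisfies*
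$$\mathbb E\min_y|X-y|^2-Dm\lesssim b+\log m .$$

*Proof.* We may assume that $\gamma=(b+\log m)/m$ is small, since otherwise the claim is trivial. Draw $M$ uniform unit vectors. Their inner products $U_i$ with $X/|X|$ are independent of one another and of $|X|$.

The density of $U_i$ is at least $\frac12(1-u^2)^{(m-3)/2}$. Hence, for $u\ge0$,
$$\Pr[U_i>u]\ge(1-u^2)^{(m-1)/2}/(2m).$$
Choose $u\ge0$ with $(1-u^2)^{(m-1)/2}=2m^2/M$. Then $u\ge\sqrt{1-D}-O(\gamma)$ and $\Pr[\max_iU_i\le u]\le e^{-m}$.

Scale the vectors by $\sqrt{m(1-D)}$. Since $\mathbb E|X|\ge\sqrt{m-1}$, the expected error is
$$m+m(1-D)-2\sqrt{m(1-D)}\;\mathbb E|X|\;\mathbb E\max_iU_i\le m\big(D+O(\gamma)\big).\qquad∎$$

### C.3 Gaussian Actions

Both Gaussian constructions split the chunk into blocks of length $m$, with $d\ge m^2$. Leftover coordinates are decoded as zero, which costs $O(1/m)$.

Each block uses $\ell=\lfloor Rm/\log K\rfloor-1$ payload tokens, leaving room for one header. We take the codebook of Lemma C.4 with $M=K^\ell$, scale it by $\sqrt{1+\sigma^2}$, and set $\beta=D_A$. By Lemma C.3 with $X=A_b$ and $W=0$, a single race has expected reconstruction gap $\lesssim\log(mK)/m$.

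The same bound holds with a header. By Lemma C.2(1), the header at most doubles the expected excess over the nearest codeword.

Suppose the policy and the demonstration differ on a block with probability at most $q$. For $\sigma\le1$, every codeword satisfies
$$|G_b-y|^2\le8m+2(|G_b|^2-2m)_+,$$
and $\mathbb E(|G_b|^2-2m)_+\le\operatorname{Var}(|G_b|^2)/(4m)=1/2$. Disagreement therefore costs at most $8mq+1$ per block. Together with (5), this bounds the expected policy excess:
$$\mathbb E\,\varepsilon\lesssim\log(mK)/m+\sigma^2+q.\tag{7}$$

**Theorem C.5 (One pass).** *Let $G\sim\mathcal N(0,I_d)$, $K\ge2$ and $\sigma,\delta\in(0,1/2]$. For all sufficiently large $d$, some tokenizer with reconstruction gap at most $\delta$ satisfies*
$$\varepsilon_1\lesssim\log(K/\sigma)\,\max\big\{\sigma^{2/3},\min\{1,\sigma/\sqrt\delta\}\big\}.$$

*Proof.* Use one race per block and no header. Set $\tau=4\sigma\sqrt{\log m}$, so that $\eta=m^{-2}$. If $G_b$ lies in a core, then by Lemma C.1(1) the demonstration and all $\ell$ sampled tokens match that core's label except with probability $(\ell+1)\eta$. Lemma C.1(3) then gives
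$$q\lesssim\sigma\sqrt{m\log m}+1/m .$$

The gap and the excess are nonnegative. By Markov's inequality, some realization keeps both within three times their means.

Put $\delta'=\min\{\delta,\sigma^{2/3}\}$, and let $m$ be a large constant multiple of $\log(K/\delta')/\delta'$, rounded up. The gap is then at most $\delta'$. If $\delta\ge\sigma^2$, inequality (7) gives
$$\varepsilon_1\lesssim\delta'+\sigma\log(K/\sigma)/\sqrt{\delta'},$$
as required. If $\delta<\sigma^2$, the claim follows from $\varepsilon_1\lesssim1$, which holds because the codewords are bounded. ∎

**Theorem C.6 (Two passes).** *Let $G\sim\mathcal N(0,I_d)$, let $\sigma$ be small enough in terms of $R$, and let $K\ge4\log_2(1/\sigma)$. For $d\ge\sigma^{-4}$, some tokenizer within the budget, headers included, satisfies*
$$\varepsilon_2\lesssim\sigma^2\log(1/\sigma)\log(K/\sigma).$$

*Proof.* For a small $c=c(R)>0$, set
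$$m=\Big\lfloor\frac c{\sigma^2\log(1/\sigma)}\Big\rfloor,\qquad\tau=5\sigma\sqrt{\log m},\qquad k=\lceil2\log_2m\rceil\le K .$$
If $\ell<1$, the claimed bound is at least a constant and the zero decoder suffices.

Otherwise, the probability in Lemma C.1(3) is at most $1/2$ by the choice of $c$, and $k\eta+2^{-k}\le2m^{-2}$. Lemma C.2 and (6) give $q\lesssim1/m$. Apply (7) and fix a realization that is no worse than average. ∎

### C.4 Arbitrary Action Distributions

**Theorem C.7 (Two passes for any distribution).** *Let $\|G\|^2\le d$ and $D>0$. Suppose a codebook of at most $K^L\le e^{Rd}$ points in the ball of radius $\sqrt d$ satisfies $\mathbb E\min_y|G-y|^2\le(1+\gamma)Dd$. Put $\lambda=\log(dLK/\sigma)$, and assume $\sigma\le1/2$, $\sigma\lambda\le1/512$ and $K\ge\log_2(dL/\sigma)$.*

*Then there is a tokenizer with $L$ payload tokens and at most $1+1024\sigma\lambda d$ header tokens whose two-pass policy satisfies*
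$$\|G-y(\widehat C)\|^2/d\le(1+2\gamma)D+64\sigma/D .$$

*Proof.* **Step 1: Round finely, recording only the headers.** Use blocks of length at most $m=\lfloor1/(512\sigma\lambda)\rfloor$. There are $\lceil d/m\rceil\le1+1024\sigma\lambda d$ of them. Give each block $K$ independent Lebesgue races with $\beta=2w^2$, $w^2=\sigma$ and $\tau^2=8\sigma^2\lambda$. Then $4\tau\sqrt m/w\le1/2$ and $\eta=\sigma/(dLK)$.

Let $Z\in\mathbb R^d$ concatenate the winners $Z_b$. The payload is the label of the winner at $Z$ in one further, independent race on the given codebook, with $\beta=D$. The decoder returns that codeword.

**Step 2: Bound the error of the demonstrated tokens.** Lebesgue races are invariant in law under translations and reflections. After averaging over them, the displacements $Z_b-A_b$ are therefore symmetric, mutually independent, and independent of $(G,\xi)$.

By Lemma C.2(1), each displacement has law at most $2\mathcal N(0,\sigma I)$. Hence
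$$\mathbb Ee^{\langle u,Z_b-A_b\rangle}=1+\mathbb E\big[\cosh\langle u,Z_b-A_b\rangle-1\big]\le2e^{\sigma|u|^2/2}-1\le e^{\sigma|u|^2}.$$
So $W=Z-G$ satisfies the hypothesis of Lemma C.3 with $v=2\sigma+\sigma^2\le3\sigma$. The demonstrated tokens estimate $G$ with error at most $(1+2\gamma)D+48\sigma/D$ per coordinate.

**Step 3: Pass to the policy.** By Lemma C.2(2), conditionally on $G$, the vector $Z$ is a function of $(G,\text{header})$ except with probability
$$d(K\eta+2^{-K})\le2\sigma/L .$$
The payload is a function of $Z$. By (6), the policy and demonstration disagree with conditional probability at most $4\sigma$. This adds at most $4\sigma\,\mathbb E(2|G|^2+2d)/d\le16\sigma$ to the error. Use $D\le1$ and fix a realization that is no worse than average. ∎

**Remark: charging the headers to the budget.** The headers raise the rate by $x\le(1/d+1024\sigma\lambda)\log K$. Convexity and $D_G(0)\le1$ give $D_G(R+x)\ge D-x/R$. For fixed $R$ and $D$ and small $x$, the excess over Shannon's limit at the *total* rate is therefore $O(\gamma)+\tilde O(\sigma+1/d)$. Under (S), no one-pass policy at that rate has excess below $\Omega(\sigma^{2/3}/\log K)$.
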